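\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\EE{\mathbb E}
\def\N{\mathcal N}
\def\CN{\mathcal{CN}}
\def\bG{\mathbf G}
\def\bE{\mathbf E}
\def\bF{\mathbf F}
\def\Om{\Omega}
\def\eps{\varepsilon}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Capacity Approximations with a Vanishing Gap for Gaussian Relay Networks with Widely Spread Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian relay network with one source, one destination and fixed channel gains known to all nodes. Kolte, \"Ozg\"ur and El Gamal bounded the gap between its capacity and the cutset bound in terms of the number of antennas and the degrees of freedom of the min cut. Their gap is always at least a constant per degree of freedom.

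We prove a bound that holds for every such network, contains theirs as a special case, and can be arbitrarily small. We then show that a small gap is typical when the node powers are widely spread, whatever the topology and the gains. Suppose that there are $n$ transmitting nodes and $L$ antennas, and that the logarithms of the powers are independent and uniform on intervals of length $W$. For $0<\eps\le1$, the gap exceeds $\eps$ with probability at most $30\,nL\log(3L/\eps)/W$. For $\eps\le0.01$, a converse for a family of networks matches this estimate up to an absolute constant. If the powers grow as $P^{\alpha_v}$, the gap tends to zero for all exponent vectors outside finitely many explicit hyperplanes. The scheme is noisy network coding, with coarse quantization before the bottleneck and fine quantization after it. The order of the worst-case gap is unchanged.
\end{abstract}

\begin{IEEEkeywords}
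Relay networks, cutset bound, gap to capacity, noisy network coding, submodularity.
\end{IEEEkeywords}

\section{Introduction}

Consider a line of relays in which one link is much weaker than the others, and suppose that every relay quantizes and forwards its observation. A relay before the weak link should quantize coarsely, because any noise it describes must cross that link. A relay after the weak link can quantize finely, because the later links have rate to spare. With these choices almost nothing is lost. This paper asks how often the same is true of an arbitrary Gaussian network, with interference, cycles and multiple antennas.

The general capacity approximations in the literature are uniform in the channel parameters. Quantize-map-and-forward \cite{ADT11}, noisy network coding \cite{LKEC11} and distributed decode-forward \cite{LKK17} approach the cutset bound within a gap linear in the size of the network. Coarser quantization gives a logarithmic gap for the diamond network \cite{CO14,SWF12}. Kolte, \"Ozg\"ur and El Gamal \cite{KOE15} extended this observation to all networks. With $M$ transmit and $N$ receive antennas, their gap is
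\begin{equation}\label{eq:KOE}
d_0^*\log\left(1+\frac{M}{d_0^*}\right)+\frac NQ+d_Q^*\log(1+Q).
\end{equation}
Here $Q$ is a quantization level shared by all relays, and $d_Q^*$ is the number of degrees of freedom (DOF) of the min cut at that level. Since $M\ge d_0^*$, this gap is never below $d_0^*\log2$.

A nonzero gap is unavoidable in the worst case. Courtade and \"Ozg\"ur \cite{CO15} and Wu and \"Ozg\"ur \cite{WO18} together showed that it can be linear in the number of nodes. Wydaeghe \cite{W26} recently proved that every algorithm for estimating capacity has a worst-case error of that order. These results use specially chosen gains and powers, and they leave open how common a large gap is.

Our first contribution is a strengthening of \eqref{eq:KOE} for every network. Relays that are well connected to the source or to the destination leave the count $N$, at an exponentially small cost. The loss at the remaining relays is also bounded by the information they send across the bottleneck. Finally, $M$ is multiplied by a factor $\theta\le1$, which is small when each transmit antenna is either clearly resolved or negligible across the min cut.

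Our second contribution shows that these ideas determine the capacity of every network for most widely spread powers. Fix any topology and any gains, and draw the logarithms of the node powers independently and uniformly from intervals of length $W$. The capacity is within $\eps\le1$ of the cutset bound except with probability
\[
O\left(\frac{nL\log(3L/\eps)}{W}\right),
\]
where $n$ is the number of transmitting nodes and $L=M+N$. The estimate is polynomial in the size of the network, although there are exponentially many cuts.

This estimate is useful only when $W$ is large compared with $nL$. Our third contribution shows that this restriction is necessary. For $\eps\le0.01$ we give networks on which the true capacity is more than $\eps$ below the cutset bound with a probability of the same order. Thus the dependence on $n$, $L$, $\eps$ and $W$ cannot be improved by any coding scheme.

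Asymptotic tightness of the cutset bound was known in particular regimes. The closest result in spirit is due to Kramer, Gastpar and Gupta \cite{KGG05}, whose relays form clusters around the source and the destination. Mari\'c, Goldsmith and M\'edard \cite{MGM12} treated layered networks in which the relays receive large powers. Here no geometry is assumed, and the two clusters are found by minimizing a cut function. We use the submodularity of this function, shown by Parvaresh and Etkin \cite{PE14}, and the monotonicity argument of Topkis \cite{T78}. Bounding the probability of a near tie one coordinate at a time is the idea of the isolation lemma \cite{MVV87,BV06}. Capacity approximation outside a small set of parameters appears in \cite{NM13}. Our converse rests on the solution of Cover's problem by Wu, Barnes and \"Ozg\"ur \cite{WBO19}, in the coupling form of Bai, Wu and \"Ozg\"ur \cite{BWO23}.

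Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:line} works through the line network. Section~\ref{sec:nnc} describes how the value of a cut changes when relays cross it. The three theorems are proved in Sections~\ref{sec:proof}, \ref{sec:spread} and~\ref{sec:converse}.

\section{Model and Preliminaries}\label{sec:model}

\subsection{General Model}\label{subsec:general}

The node set $\N$ consists of a source $s$, a destination $d$ and strictly causal full-duplex relays. Node $v$ has $M_v$ transmit and $N_v$ receive antennas, with $N_s=M_d=0$ and $M_v+N_v\ge1$. Node $u$ observes
\[
\mathbf Y_u[t]=\sum_{v\ne u}\mathbf H_{uv}\mathbf X_v[t]+\mathbf Z_u[t].
\]
The complex matrices $\mathbf H_{uv}$ are fixed and known to all nodes. The noise is $\CN(0,\sigma^2)$, independently over antennas and time. Each antenna of node $v$ has average power at most $P_v>0$. This is the model of \cite{KOE15}, since unequal powers can be absorbed into the gains. The capacity $C$ is the supremum of the rates at which $s$ can communicate reliably to $d$. Logarithms are natural.

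For $A\subseteq\N$, let $M(A)$ and $N(A)$ count the transmit and receive antennas in $A$, and let $L(A)=M(A)+N(A)$. We write $M$, $N$ and $L$ for the totals, so $L\ge2$, and we put $n=|\N|-1$. A \emph{cut} is a set $\Om$ with $s\in\Om$ and $d\notin\Om$.

For disjoint sets $A$ and $R$, let $\bG_{A\to R}$ be the matrix with blocks $\sqrt{P_v}\,\mathbf H_{uv}/\sigma$, where $u\in R$ and $v\in A$. Define
\begin{align*}
\rho(A,R)&=\log\det\left(I+\bG_{A\to R}\bG_{A\to R}^\dagger\right),\\
f(\Om)&=\rho(\Om,\Om^c).
\end{align*}
We abbreviate $\bG_{\Om\to\Om^c}$ to $\bG_\Om$. Its rank is the DOF of the cut. For $Q\ge0$, let
\[
C_Q^{i.i.d.}(\Om)=\log\det\left(I+\frac{\bG_\Om\bG_\Om^\dagger}{1+Q}\right),
\]
so that $f=C_0^{i.i.d.}$. Let $\Om_Q^*$ be a cut minimizing this function, and let $d_Q^*$ be its DOF.

\subsection{Networks with Spread Powers}

A random power vector $(P_v)_{v\ne d}$ is \emph{$W$-spread} if each $\log P_v$ has a conditional density at most $1/W$ given the other powers. Independent log-powers that are uniform on any intervals of length $W$ are an example. So are independent Gaussian log-powers with arbitrary means and standard deviation $W/\sqrt{2\pi}$. The powers are drawn once, and the code is designed for their realized values.

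\subsection{Background}

The cutset bound is
\[
C\le\ol C=\sup_{p(x_\N)}\min_\Om I(X_\Om;Y_{\Om^c}|X_{\Om^c}),
\]
where the supremum respects the power constraints. Since Gaussian vectors maximize entropy, every cut satisfies
\begin{equation}\label{eq:mimo}
\ol C\le\max_{K\succeq0,\ K_{jj}\le1}\log\det\left(I+\bG_\Om K\bG_\Om^\dagger\right).
\end{equation}

We use noisy network coding \cite[Theorem 1 and Section V]{LKEC11} with independent Gaussian inputs and Gaussian quantization noise of variance $Q_v\sigma^2$ at relay $v$. It gives
\begin{multline}\label{eq:nnc}
C\ge\min_\Om\bigg[\log\det\left(I+\Sigma_{\Om^c}^{-1}\bG_\Om\bG_\Om^\dagger\right)\\
-\sum_{v\in\Om\setminus\{s\}}N_v\log\left(1+\frac1{Q_v}\right)\bigg]
\end{multline}
for all $Q_v>0$. The matrix $\Sigma_{\Om^c}$ is diagonal, with entry $1+Q_v$ at the antennas of relay $v$ and entry $1$ at those of $d$.

Node $v$ may instead use input covariance $P_vK_v$, where $K_v\succeq0$ has diagonal entries at most one. Hence \eqref{eq:nnc} also holds when the columns of $\bG$ belonging to each $v$ are multiplied by $K_v^{1/2}$. We call these the \emph{precoded} gains.

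\section{Main Result}\label{sec:main}

Let $S$ and $T$ be disjoint sets with $s\in S$ and $d\in T$. For $\mu>0$, call the pair $(S,T)$ \emph{$\mu$-attached} if
\begin{align}
f(S\setminus A)&\ge f(S)+\mu N(A),&&A\subseteq S\setminus\{s\},\label{eq:attS}\\
f(T^c\cup A)&\ge f(T^c)+\mu N(A),&&A\subseteq T\setminus\{d\}.\label{eq:attT}
\end{align}
In words, separating relays of $S$ from the source, or relays of $T$ from the destination, raises the cut value by at least $\mu$ per receive antenna.

Let $B=\N\setminus(S\cup T)$ contain the remaining relays. Let $N'$ be the number of receive antennas at the relays in $S\cup T$. Define
\[
I_B=f(T^c)-\rho(S,T),
\]
which is the contribution of the transmitters in $B$ to the cut $T^c$. Let $d_Q^{S,T}$ be the DOF of a cut that minimizes $C_Q^{i.i.d.}$ subject to $S\subseteq\Om\subseteq T^c$.

For any cut, put
\[
\Pi(\Om)=\bG_\Om^\dagger\left(I+\bG_\Om\bG_\Om^\dagger\right)^{-1}\bG_\Om .
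\]
Let $\pi_j\in[0,1)$ be the diagonal entries of $\Pi(\Om_0^*)$, and set
\[
\theta=\min\bigg\{1,\Big(\sum_j\pi_j(1-\pi_j)\Big)^{1/2}\bigg\}.
\]

\begin{theorem}\label{thm:main}
For every network of Section~\ref{subsec:general}, every $\mu$-attached pair $(S,T)$ and every $Q>0$,
\begin{multline*}
\ol C\ge C\ge\ol C-d_0^*\log\left(1+\frac{\theta M}{d_0^*}\right)-N'e^{-\mu}\\
-\min\left\{\frac{N(B)}Q+d_Q^{S,T}\log(1+Q),\ I_B\right\}.
\end{multline*}
The term containing $d_0^*$ is read as zero if $d_0^*=0$.
\end{theorem}

The pair $(\{s\},\{d\})$ is attached for every $\mu$. It has $N'=0$, $N(B)\le N$ and $d_Q^{S,T}=d_Q^*$. Since $\theta\le1$, the theorem contains \eqref{eq:KOE}. Larger pairs can make the gap vanish, even with equal powers.

\begin{corollary}\label{cor:equal}
Fix the gains, let every $P_v$ equal $P$, and suppose that exactly one cut has the smallest DOF. As $P\to\infty$,
\[
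\ol C-C\le d_0^*\log\left(1+\frac{\theta M}{d_0^*}\right)+O(P^{-1/N}).
\]
If the nonzero columns of the matrix of this cut are linearly independent, then $\ol C-C\to0$.
\end{corollary}

When the powers are spread, no assumption on the cuts or the gains is needed.

\begin{theorem}\label{thm:spread}
Fix any network of Section~\ref{subsec:general}, and let the powers be $W$-spread. For $0<\eps\le1$,
\begin{equation}\label{eq:tail}
\Pr\left(\ol C-C>\eps\right)\le\frac{30\,nL}{W}\log\frac{3L}\eps .
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
\EE\left[\ol C-C\right]\le\frac{30\,nL}{W}\big(1+L\log(3L)\big).
\end{equation}
\end{theorem}

The proof gives a deterministic criterion for a gap of at most $\eps$ (Lemma~\ref{lem:regular}). It also yields explicit directions in which the cutset bound is asymptotically tight.

\begin{corollary}\label{cor:exponents}
Let $\alpha=(\alpha_v)_{v\ne d}$ be a real vector. Let $\delta$ be the minimum of $|\sum_vk_v\alpha_v|$ over nonzero integer vectors with $|k_v|\le M_v$, and suppose that $\delta>0$. For any fixed gains and $P_v=P^{\alpha_v}$,
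\[
\ol C-C=O\left(P^{-\delta/(10L)}\right)\qquad\text{as }P\to\infty.
\]
\end{corollary}

For single-antenna nodes, the condition says that the subset sums of $\alpha$ are distinct. In both corollaries the implied constant depends on the network.

Our last result shows that \eqref{eq:tail} has the right order.

\begin{theorem}\label{thm:converse}
Let $m\ge q\ge1$ be integers, and let $0<\eps\le0.01$. There is an acyclic network with $n=q+1$ and $L=3m+2q$ that has the following property. For every $W>0$, if the log-powers are independent and uniform on $[0,W]$, then
\[
\Pr\left(\ol C-C>\eps\right)\ge\min\left\{\frac12,\ \frac{nL}{140\,W}\log\frac{3L}\eps\right\}.
\]
\end{theorem}

\section{Line Network}\label{sec:line}

Take single-antenna nodes $0,\dots,D$ in a line. Let the link from $i$ to $i+1$ have capacity $c_i$, and suppose that the weakest link has index $k$, with $1\le k\le D-2$. The capacity is $c_k$.

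With a common quantization level $Q$, the loss in \eqref{eq:nnc} on the cut $\{0,\dots,k\}$ tends at high SNR to
\[
\log(1+Q)+k\log(1+1/Q).
\]
This exceeds $\log(1+k)$ for every $Q$, however strong the other links are.

Now use $Q_v=e^\mu$ at relays $1,\dots,k$ and $Q_v=e^{-\mu}$ at the others. The loss on the same cut is at most $(k+1)e^{-\mu}$. The cost has moved to the other cuts, which lose at most a further $\mu$ for each relay that changes sides. They can afford this when
\[
c_i\ge c_k+\mu|i-k|\qquad\text{for all }i.
\]
In that case $S=\{0,\dots,k\}$ and its complement form a $\mu$-attached pair. For widely spread powers, this condition holds with a large $\mu$ and high probability.

In a general network, random powers do not separate the min cut from all other cuts. For example, an isolated relay can be placed on either side without changing the cut value. The term $I_B$ handles such ties. We will show that, for most powers, every relay in $B$ makes a negligible contribution across the bottleneck.

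\section{Gap to Capacity with Noisy Network Coding}\label{sec:nnc}

As explained in \cite{KOE15}, the three terms of \eqref{eq:KOE} come from independent inputs, from describing noise, and from quantization distortion. To control them separately at different relays, we need to know how a cut changes when relays cross it.

Let $\Om$ and $A$ be disjoint sets of nodes, and let $R=(\Om\cup A)^c$. Define
\begin{align*}
\bE(A|\Om)&=\bG_{A\to R}^\dagger\big(I+\bG_{\Om\to R}\bG_{\Om\to R}^\dagger\big)^{-1}\bG_{A\to R},\\
\bF(A|\Om)&=\bG_{\Om\to A}\big(I+\bG_{\Om\to R}^\dagger\bG_{\Om\to R}\big)^{-1}\bG_{\Om\to A}^\dagger.
\end{align*}
The first matrix has size $M(A)$. It measures how well $R$ hears $A$ through the interference of $\Om$. The second has size $N(A)$. It measures what $A$ hears from $\Om$ beyond what $R$ already hears.

\begin{lemma}\label{lem:increment}
The following hold for arbitrary gain matrices.
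\begin{itemize}
\item[(a)] The change in the cut value is
\begin{multline*}
f(\Om\cup A)-f(\Om)\\
=\log\det(I+\bE(A|\Om))-\log\det(I+\bF(A|\Om)).
\end{multline*}
\item[(b)] If nodes are moved from $R$ to $\Om$, or the noise at antennas in $R$ is increased, then $\bE(A|\Om)$ decreases and $\bF(A|\Om)$ increases in the semidefinite order. In particular, $f$ is submodular.
\item[(c)] If $A\subseteq\Om$ and $\bE=\bE(A|\Om\setminus A)$, then the principal block of $\Pi(\Om)$ belonging to $A$ is $\bE(I+\bE)^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:increment}.
\end{proof}

For $v\in\Om$, write $\bE_v(\Om)=\bE(\{v\}|\Om\setminus\{v\})$. When the other powers are fixed, this matrix is proportional to $P_v$, and $f(\Om)-\log\det(I+\bE_v(\Om))$ is constant. If $\gamma$ ranges over the eigenvalues of $\bE_v(\Om)$, we therefore have
\begin{equation}\label{eq:deriv}
\frac{\partial f(\Om)}{\partial\log P_v}=\sum_\gamma\frac{\gamma}{1+\gamma},\quad
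\frac{\partial^2f(\Om)}{\partial(\log P_v)^2}=\sum_\gamma\frac{\gamma}{(1+\gamma)^2}.
\end{equation}
For $v\notin\Om$, the value $f(\Om)$ does not depend on $P_v$.

\section{Proof of Main Result}\label{sec:proof}

The first lemma removes attached relays from the minimization in \eqref{eq:nnc}.

\begin{lemma}\label{lem:contract}
If $(S,T)$ is $\mu$-attached, then for every $Q>0$,
\begin{align}
C&\ge\min_{S\subseteq\Om\subseteq T^c}C_Q^{i.i.d.}(\Om)-\frac{N(B)}Q-N'e^{-\mu},\label{eq:low1}\\
C&\ge\rho(S,T)-N'e^{-\mu}.\label{eq:low2}
\end{align}
The same holds if attachment and all cut values are computed with precoded gains.
\end{lemma}
\begin{proof}
In \eqref{eq:nnc}, use the levels $e^\mu$, $Q$ and $e^{-\mu}$ at the relays in $S$, $B$ and $T$, respectively. Let $g$ be the cut function obtained from $f$ by multiplying the noise variance in $B$ by $1+Q$. It is submodular by Lemma~\ref{lem:increment}.

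Multiplying the noise variance at one antenna by $a\ge1$ lowers a cut value by at most $\log a$. Also,
\[
\log(1+e^\mu)\le\mu+e^{-\mu},\qquad\log(1+e^{-\mu})\le e^{-\mu}.
\]
Hence the bracket in \eqref{eq:nnc} is at least
\begin{equation}\label{eq:bracket}
g(\Om)-\mu N(S\setminus\Om)-\mu N(T\cap\Om)-\frac{N(B)}Q-N'e^{-\mu}.
\end{equation}

Put $\Om_1=\Om\cup S$ and $\Om_2=\Om_1\setminus T$. Then
\begin{align*}
g(\Om)-g(\Om_1)&\stackrel{(a)}\ge g(\Om\cap S)-g(S)\\
&\stackrel{(b)}\ge f(\Om\cap S)-f(S)\\
&\stackrel{(c)}\ge\mu N(S\setminus\Om).
\end{align*}
Here $(a)$ is submodularity, and $(c)$ is \eqref{eq:attS}. For $(b)$, apply Lemma~\ref{lem:increment}(a),(b) with $A=S\setminus\Om$ and $R=S^c$. This is valid because all the added noise lies in $B\subseteq S^c$. Similarly,
\begin{align*}
g(\Om_1)-g(\Om_2)&\ge g(\Om_1\cup T^c)-g(T^c)\\
&=f(\Om_1\cup T^c)-f(T^c)\\
&\ge\mu N(T\cap\Om).
\end{align*}
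The equality holds because both cuts have all their receivers in $T$.

Thus \eqref{eq:bracket} is at least $g(\Om_2)-N(B)/Q-N'e^{-\mu}$, where $S\subseteq\Om_2\subseteq T^c$. The inequality $g(\Om_2)\ge C_Q^{i.i.d.}(\Om_2)$ proves \eqref{eq:low1}. Keeping only the transmitters in $S$ and the receivers in $T$ gives $g(\Om_2)\ge\rho(S,T)$. Letting $Q\to\infty$ then proves \eqref{eq:low2}. We used only \eqref{eq:nnc} and Lemma~\ref{lem:increment}, both of which allow precoding.
\end{proof}

The second lemma bounds the gain from correlating groups of transmit antennas.

\begin{lemma}\label{lem:beam}
Let $G$ have rank $r\ge1$ and $m$ columns, divided into groups. Let $\Pi_b$ be the diagonal blocks of $\Pi=G^\dagger(I+GG^\dagger)^{-1}G$, and put
\[
\vartheta=\min\bigg\{1,\Big(\sum_b\tr(\Pi_b-\Pi_b^2)\Big)^{1/2}\bigg\}.
\]
If $K\succeq0$ has diagonal blocks at most $I$, then
\[
\log\frac{\det(I+GKG^\dagger)}{\det(I+GG^\dagger)}\le r\log\left(1+\frac{\vartheta m}r\right)\le\vartheta m.
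\]
\end{lemma}
\begin{proof}
By increasing $K$, we may assume that its diagonal blocks equal $I$. With $J=(I+GG^\dagger)^{-1/2}G$, the left side is
\[
\log\det\left(I+J(K-I)J^\dagger\right).
\]
This positive definite matrix is the identity on the orthogonal complement of the range of $J$. Apply the inequality of arithmetic and geometric means to its $r$ eigenvalues on that range. The result is the upper bound $r\log(1+a/r)$, where $a=\tr(\Pi(K-I))$.

Since $0\preceq\Pi\preceq I$, we have $a\le\tr K=m$. Let $\Pi^\circ$ be $\Pi$ with its diagonal blocks set to zero. Since $K-I$ has zero diagonal blocks,
\[
a=\tr(\Pi^\circ K)\le\|\Pi^\circ\|_F\|K\|_F\le m\|\Pi^\circ\|_F.
\]
Finally, $\Pi^2\preceq\Pi$ gives
\[
\|\Pi^\circ\|_F^2=\tr\Pi^2-\sum_b\tr\Pi_b^2\le\sum_b\tr(\Pi_b-\Pi_b^2).
\]
Hence $a\le\vartheta m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d_0^*=0$, then $\ol C=0$ and there is nothing to prove. Otherwise apply \eqref{eq:mimo} and Lemma~\ref{lem:beam} to $\Om_0^*$, with one antenna in each group. This gives
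\[
\ol C\le f(\Om_0^*)+d_0^*\log(1+\theta M/d_0^*).
\]
A cut with DOF $r$ satisfies $C_Q^{i.i.d.}(\Om)\ge f(\Om)-r\log(1+Q)$. So the minimum in \eqref{eq:low1} is at least $f(\Om_0^*)-d_Q^{S,T}\log(1+Q)$. Also,
\[
\rho(S,T)=f(T^c)-I_B\ge f(\Om_0^*)-I_B.
\]
The two bounds of Lemma~\ref{lem:contract} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Let $S$ be the cut of smallest DOF, and let $T=S^c$. Every other cut has value at least $f(S)+\log P-O(1)$. For large $P$, it follows that $S=\Om_0^*$ and that $(S,T)$ is $\mu$-attached with $\mu=(\log P)/N-O(1)$. Here $I_B=0$, which gives the first claim.

A zero column has $\pi_j=0$. If the nonzero columns are independent, each of them has $\pi_j\to1$. Thus $\theta\to0$.
\end{proof}

\section{Networks with Spread Powers}\label{sec:spread}

\subsection{Choosing the attached pair}

Fix $\lambda>0$. The minimizers of a submodular function are closed under union and intersection. We may therefore define two cuts:
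\begin{itemize}
\item[-] $\Om^-$ is the smallest cut minimizing $f(\Om)+\lambda L(\Om)$;
\item[-] $\Om^+$ is the largest cut minimizing $f(\Om)-\lambda L(\Om)$.
\end{itemize}
For sets $A$ of relays, these definitions give
\begin{equation}\label{eq:price}
\begin{aligned}
f(\Om^-\setminus A)&\ge f(\Om^-)+\lambda L(A),&&A\subseteq\Om^-,\\
f(\Om^+\cup A)&\ge f(\Om^+)+\lambda L(A),&&A\cap\Om^+=\emptyset.
\end{aligned}
\end{equation}
Add the two inequalities for $A=\Om^-\setminus\Om^+$. Submodularity forces $L(A)=0$, so $\Om^-\subseteq\Om^+$. We take
\[
S=\Om^-,\qquad T=(\Om^+)^c,\qquad B=\Om^+\setminus\Om^-.
\]
Comparing each of the two cuts with the other in its defining minimization also gives
\begin{equation}\label{eq:close}
|f(\Om^+)-f(\Om^-)|\le\lambda L.
\end{equation}

Call the power vector \emph{$\lambda$-regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] For each $v\in\Om^+$, the matrix $\bE_v(\Om^+)$ has no eigenvalue in $[e^{-\lambda},e^\lambda]$.
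\item[(R2)] For each $v\in B$, all eigenvalues of $\bE_v(\Om^+)$ are below one.
\end{itemize}

\begin{lemma}\label{lem:regular}
Let $0<\eps\le1$ and $\lambda=5\log(3L/\eps)$. If the power vector is $\lambda$-regular, then $\ol C-C\le\eps$.
\end{lemma}
\begin{proof}
We first choose the precoders, since beamforming within a node need not be negligible. Set
\[
\eta=\frac\eps{4L},\qquad\kappa=\frac L\eta,\qquad
\xi=\kappa e^{-\lambda}\le\frac{\eps^2}{16L^3}.
\]
Let $K^*$ attain the maximum in \eqref{eq:mimo} for $\Om^+$, and put $K=(1-\eta)K^*+\eta I$. For $v\in\Om^+$, let $K_v$ be the diagonal block of $K$ belonging to $v$. For other nodes, let $K_v=I$. These covariances are admissible and satisfy $\eta I\preceq K_v\preceq LI$. A tilde will denote a quantity computed with the resulting precoded gains.

We next compare the two sets of gains. Let $D_A$ be block diagonal with blocks $K_v$, $v\in A$. Then
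\begin{align*}
\tilde\bE(A|\Om)&=D_A^{1/2}\bE'D_A^{1/2},\\
\bE'&=\bG_{A\to R}^\dagger\big(I+\bG_{\Om\to R}D_\Om\bG_{\Om\to R}^\dagger\big)^{-1}\bG_{A\to R},\\
\tilde\bF(A|\Om)&=\bG_{\Om\to A}\big(D_\Om^{-1}+\bG_{\Om\to R}^\dagger\bG_{\Om\to R}\big)^{-1}\bG_{\Om\to A}^\dagger.
\end{align*}
We have $L^{-1}\bE\preceq\bE'\preceq\eta^{-1}\bE$ and $\eta\bF\preceq\tilde\bF\preceq L\bF$. By the min-max principle, precoding changes each ordered eigenvalue of $\bE$ and $\bF$ by a factor between $1/\kappa$ and $\kappa$. This has two consequences.
\begin{itemize}
\item[-] By Lemma~\ref{lem:increment}(a), each difference of cut values in \eqref{eq:price} changes by at most $L(A)\log\kappa$. So $(S,T)$ is $\mu$-attached for the precoded gains, with $\mu=\lambda-\log\kappa$ and $e^{-\mu}=\xi$.
\item[-] For $v\in\Om^+$, every eigenvalue of $\tilde\bE_v(\Om^+)$ is at most $\xi$ or at least $1/\xi$. For $v\in B$, all of them are at most $\xi$.
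\end{itemize}

For the upper bound, write $\bG=\bG_{\Om^+}$. The inequality $K^*\preceq K/(1-\eta)$ gives
\[
\ol C\le\log\det(I+\bG K\bG^\dagger)+M\log\frac1{1-\eta}.
\]
Now $\bG K\bG^\dagger=\tilde\bG\tilde K\tilde\bG^\dagger$, where $\tilde K=D_{\Om^+}^{-1/2}KD_{\Om^+}^{-1/2}$ has identity diagonal blocks. If $\bG=0$, then $\ol C=0$. Otherwise apply Lemma~\ref{lem:beam} with one group per node. By Lemma~\ref{lem:increment}(c), each eigenvalue $\gamma$ of $\tilde\bE_v(\Om^+)$ contributes $\gamma/(1+\gamma)^2\le\xi$ to the sum defining $\vartheta$. Hence
\begin{equation}\label{eq:upreg}
\ol C\le\tilde f(\Om^+)+M\sqrt{M\xi}+M\log\frac1{1-\eta}.
\end{equation}

For the lower bound, let $\tilde\Pi_B$ be the principal block of $\tilde\Pi(\Om^+)$ belonging to $B$. Lemma~\ref{lem:increment}(c), applied to each node of $B$, gives $\tr\tilde\Pi_B\le M\xi\le1/2$. Applied to the whole set $B$, it gives
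\begin{align*}
\tilde f(\Om^+)-\tilde\rho(S,T)&=\log\det(I+\tilde\bE(B|S))\\
&=-\log\det(I-\tilde\Pi_B)\le2M\xi.
\end{align*}
Therefore \eqref{eq:low2} yields $C\ge\tilde f(\Om^+)-2L\xi$. Combining this with \eqref{eq:upreg} and using $\eta\le1/8$, we obtain
\[
\ol C-C\le\frac\eps4+\frac{2\eps}7+\frac\eps{32}<\eps.\qedhere
\]
\end{proof}

\subsection{Most power vectors are regular}

\begin{lemma}\label{lem:measure}
A $W$-spread power vector fails to be $\lambda$-regular with probability at most $6nL\lambda/W$.
\end{lemma}
\begin{proof}
Fix $v\ne d$ and all powers other than $P_v$. Put $x=\log P_v$ and
\[
\phi_x(\Om)=f(\Om)-\lambda L(\Om).
\]
We bound the length of the set of $x$ on which each condition fails at $v$.

\emph{Condition (R1).} We claim that those cuts $\Om^+(x)$ which contain $v$ form a chain. Let $x<x'$, and suppose that $\Om=\Om^+(x)$ and $\Om'=\Om^+(x')$ both contain $v$. Submodularity and the minimality of $\phi_x(\Om)$ give
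\[
\phi_x(\Om\cup\Om')-\phi_x(\Om')\le\phi_x(\Om)-\phi_x(\Om\cap\Om')\le0.
\]
By Lemma~\ref{lem:increment}(b), $\bE_v(\Om\cup\Om')\preceq\bE_v(\Om')$ at every value of $P_v$. With the two cuts held fixed, \eqref{eq:deriv} shows that the left side is nonincreasing in $x$. Thus $\Om\cup\Om'$ also minimizes $\phi_{x'}$. Since $\Om'$ is the largest minimizer, $\Om\subseteq\Om'$, which proves the claim.

A chain contains at most $n$ cuts. For each of them, $\bE_v$ equals $e^x$ times a fixed matrix of size $M_v$. Each nonzero eigenvalue lies in $[e^{-\lambda},e^\lambda]$ for an interval of $x$ of length $2\lambda$. So (R1) fails at $v$ on a set of length at most $2\lambda nM_v$.

\emph{Condition (R2).} Only a relay can violate this condition. Define
\[
\psi(x)=\min_\Om\phi_x(\Om),\qquad b=\min_{\Om\not\ni v}\phi_x(\Om).
\]
The number $b$ does not depend on $x$. The function $\psi$ is nondecreasing and Lipschitz, and $\psi\le b$.

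Suppose that (R2) fails at $v$. Then $v\notin\Om^-$, so \eqref{eq:close} gives
\[
b\le\phi_x(\Om^-)\le\phi_x(\Om^+)+2\lambda L=\psi(x)+2\lambda L.
\]
Also, $\bE_v(\Om^+)$ has an eigenvalue at least one. Wherever $\psi$ is differentiable, its derivative equals that of any minimizing cut. Thus $\psi'(x)\ge1/2$ by \eqref{eq:deriv}.

The set on which $\psi\ge b-2\lambda L$ is an interval, and $\psi$ rises by at most $2\lambda L$ on it. Hence (R2) fails at $v$ on a set of length at most $4\lambda L$.

The conditional density of $x$ is at most $1/W$. Summing over $v$ bounds the failure probability by
\[
\frac{2\lambda nM+4\lambda nL}{W}\le\frac{6nL\lambda}W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Lemmas~\ref{lem:regular} and~\ref{lem:measure} give \eqref{eq:tail}.

For all powers, \eqref{eq:mimo} and Lemma~\ref{lem:beam} give $\ol C\le f(\Om_0^*)+M$. Taking every $Q_v=1$ in \eqref{eq:nnc} gives $C\ge f(\Om_0^*)-N\log2$. So the gap never exceeds $L$, and
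\begin{multline*}
\EE[\ol C-C]\le\int_0^1\Pr(\ol C-C>\eps)\,d\eps\\
+(L-1)\Pr(\ol C-C>1).
\end{multline*}
Substituting \eqref{eq:tail} proves \eqref{eq:mean}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponents}}

Expand $e^{f(\Om)}$ as the sum of the principal minors of $\bG_\Om^\dagger\bG_\Om$. This is a polynomial in the powers with nonnegative coefficients. Its degree in $P_v$ is at most $M_v$, and is zero if $v\notin\Om$.

Along $P_v=P^{\alpha_v}$, the exponents of $P$ in distinct monomials differ by at least $\delta$. Thus one monomial, with degree vector $k(\Om)$, accounts for a fraction $1-O(P^{-\delta})$ of the sum. Give each monomial a probability proportional to its value. The two derivatives in \eqref{eq:deriv} are then the mean and variance of the degree in $P_v$. Consequently,
\begin{align}
f(\Om)&=\textstyle\sum_vk_v(\Om)\alpha_v\log P+O(1),\label{eq:e0}\\
\sum_\gamma\frac\gamma{1+\gamma}&=k_v(\Om)+O(P^{-\delta}),\label{eq:e1}\\
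\sum_\gamma\frac\gamma{(1+\gamma)^2}&=O(P^{-\delta}).\label{eq:e2}
\end{align}
These estimates are uniform over the finitely many cuts.

Take $\lambda=\delta\log P/(2L)$, and let $P$ be large. An eigenvalue in $[e^{-\lambda},e^\lambda]$ would contribute at least $e^{-\lambda}/4$ to \eqref{eq:e2}. This is impossible, so (R1) holds.

By \eqref{eq:close}, the values of $\Om^+$ and $\Om^-$ differ by at most $(\delta/2)\log P$. Hence \eqref{eq:e0} forces $k(\Om^+)=k(\Om^-)$. In particular, $k_v(\Om^+)=0$ for $v\in B$, and \eqref{eq:e1} gives (R2). Lemma~\ref{lem:regular} now yields
\[
\ol C-C\le3Le^{-\lambda/5}=3LP^{-\delta/(10L)}
\]
for all sufficiently large $P$.\hfill$\square$

\section{Size of the Exceptional Set}\label{sec:converse}

We prove Theorem~\ref{thm:converse} with a network in which a relay must describe many noisy observations through a line of links. A shortage of power at any node of that line then causes a gap. The following inequality is of the type proved in \cite{WBO19,BWO23}. We include a proof in the form needed here.

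\begin{lemma}\label{lem:cover}
Let $X$ take values in $\mathbb C^k$, with $\EE\|X\|^2\le k\gamma$. Put $Y=X+Z$ and $Y'=X+Z'$, where $X,Z,Z'$ are independent and $Z,Z'\sim\CN(0,I)$. Suppose that $(X,Z)-Y'-U$ is a Markov chain and $I(Y';U)\le ka$. Then
\[
I(X;Y,U)\le k\left(\log(2+2\gamma)-\tfrac14e^{-a}\right).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $\sigma^2=1$. The source has $m$ antennas. It reaches $m$ antennas of a relay $r_1$, and $m$ antennas of the destination, through the same matrix $\sqrt{m/\eps}\,I$. A line of scalar links
\[
r_1\to r_2\to\dots\to r_q\to d,
\]
each with squared gain $2^m$, ends at one further antenna of the destination. All other gains are zero. Then $M=m+q$ and $N=2m+q$, so $n$ and $L$ have the stated values.

All powers are at least one. The SNR $\gamma$ of each source antenna and the capacity $c$ of the line satisfy
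\[
\gamma=\frac{mP_s}\eps\ge\frac m\eps,\qquad
c=\log\Big(1+2^m\min_iP_{r_i}\Big)\ge m\log2.
\]
A cut that excludes $r_1$ has $f(\Om)\ge m\log(1+2\gamma)$. A cut that contains $r_1$ has $f(\Om)\ge m\log(1+\gamma)+c$, which is larger. Thus
\[
\ol C\ge m\log(1+2\gamma).
\]

For a code of length $\ell$, let $X\in\mathbb C^{m\ell}$ be the source codeword multiplied by its gain. Let $Y'$ be the observation of $r_1$. Let $Y$ and $U$ be the observations of the destination from the source and from the line. Data processing at the weakest link of the line gives $I(Y';U)\le\ell c$. By Fano's inequality and Lemma~\ref{lem:cover},
\[
C\le m\log(2+2\gamma)-\frac m4e^{-c/m}.
\]
It follows that
\begin{equation}\label{eq:gaplow}
\ol C-C\ge\frac m4e^{-c/m}-\frac m{2\gamma}\ge\frac m4e^{-c/m}-\frac\eps2.
\end{equation}

Put $w=m\log(m/(32\eps))>0$. If some relay has $\log P_{r_i}\le w$, then
\[
c\le(m+1)\log2+w\le m\log\frac m{8\eps},
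\]
and \eqref{eq:gaplow} exceeds $\eps$. This event has probability at least
\[
1-e^{-qw/W}\ge\tfrac12\min\{1,qw/W\}.
\]
Finally, $n\le2q$ and $L\le5m$. Since $m/\eps\ge100$,
\[
7\log\frac m{32\eps}\ge\log\frac{15m}\eps\ge\log\frac{3L}\eps.
\]
Hence $qw\ge nL\log(3L/\eps)/70$, which proves the theorem.
\end{proof}

\section{Concluding Remarks}

The approximation of \cite{KOE15} charges every antenna for its noise and every degree of freedom for its distortion. Both charges can be moved to cuts that have rate to spare. When the powers are spread over a range much larger than $nL\log(3L/\eps)$, this determines the capacity of any Gaussian relay network within $\eps$, with high probability. In general a range of that order is necessary.

We have not improved the order of the gap for the worst choice of powers. Networks with equal powers and many identical layers may lie in the exceptional set, and Theorem~\ref{thm:main} need not improve on \eqref{eq:KOE} for them. The networks in Theorem~\ref{thm:converse} have a min cut whose DOF is proportional to $L$. We do not know whether a smaller range of powers suffices when that DOF is bounded.

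\appendices

\section{Proof of Lemma~\ref{lem:increment}}\label{app:increment}

Factoring the determinants and using $\det(I+JJ^\dagger)=\det(I+J^\dagger J)$ gives
\begin{align*}
f(\Om\cup A)&=\rho(\Om,R)+\log\det(I+\bE(A|\Om)),\\
f(\Om)&=\rho(\Om,R)+\log\det(I+\bF(A|\Om)).
\end{align*}
Subtracting proves (a).

For (b), use the least-squares identity
\[
b^\dagger(I+JJ^\dagger)^{-1}b=\min_u\left(\|b-Ju\|^2+\|u\|^2\right).
\]
It yields
\begin{align*}
x^\dagger\bE x&=\min_u\left(\|\bG_{A\to R}x-\bG_{\Om\to R}u\|^2+\|u\|^2\right),\\
y^\dagger\bF y&=\min_u\left(\|\bG_{\Om\to A}^\dagger y-\bG_{\Om\to R}^\dagger u\|^2+\|u\|^2\right).
\end{align*}
Moving a node from $R$ to $\Om$ removes coordinates from the first residual and adds free variables. It has the opposite effects in the second problem. So $\bE$ decreases and $\bF$ increases.

Increasing the noise in $R$ multiplies coordinates of the first residual by factors at most one, which decreases $\bE$. It also decreases $\bG_{\Om\to R}^\dagger\bG_{\Om\to R}$, which increases $\bF$. By (a), the increment $f(\Om\cup A)-f(\Om)$ decreases as $\Om$ grows. This is submodularity.

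For (c), put $R=\Om^c$ and
\[
J=\big(I+\bG_{(\Om\setminus A)\to R}\bG_{(\Om\setminus A)\to R}^\dagger\big)^{-1/2}\bG_{A\to R}.
\]
Then $\bE=J^\dagger J$. The required block of $\Pi(\Om)$ is $J^\dagger(I+JJ^\dagger)^{-1}J=\bE(I+\bE)^{-1}$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Following \cite{BWO23}, we replace $Z$ by a noise correlated with $Z'$, without changing the law of $(X,Y,U)$. The coordinatewise coupling is the one used by Talagrand \cite{T96}.

The Markov condition gives
\[
I(Z';X,U)=I(Y';U|X)\le ka.
\]
Let $\zeta_1,\dots,\zeta_{2k}$ be the real coordinates of $Z'$. Since this information is finite, $\zeta_i$ has a conditional density $p_i$ given $(X,U,\zeta_1,\dots,\zeta_{i-1})$. Let $F_i$ be its conditional distribution function. Let $\Phi$ be the distribution function of a centered real Gaussian of variance $1/2$, and put $V_i=\Phi^{-1}(F_i(\zeta_i))$. These coordinates form a vector $V\sim\CN(0,I)$. It is independent of $(X,U)$ and is a function of $(X,U,Z')$.

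Conditionally, $\zeta_i=\tau_i(V_i)$ for the nondecreasing map $\tau_i=F_i^{-1}\circ\Phi$. Almost everywhere, $p_i(\tau_i(v))\tau_i'(v)=\Phi'(v)$. Therefore
\[
\EE\log\tau_i'(V_i)=h(\zeta_i|X,U,\zeta_1,\dots,\zeta_{i-1})-h(V_i).
\]
These quantities sum to $-I(Z';X,U)\ge-ka$.

Gaussian integration by parts gives $\EE[V_i\zeta_i]\ge\frac12\EE\tau_i'(V_i)$, since any singular part of $d\tau_i$ is nonnegative. Jensen's inequality now yields
\[
\sum_{i=1}^{2k}\EE[V_i\zeta_i]\ge k\exp\bigg(\frac1{2k}\sum_i\EE\log\tau_i'(V_i)\bigg)\ge ke^{-a/2}.
\]

Set $t=e^{-a/2}/2$, and take $V'\sim\CN(0,I)$ independent of everything else. Define
\[
\tilde Z=tV+\sqrt{1-t^2}\,V',\qquad\tilde Y=X+\tilde Z.
\]
Then $(X,\tilde Y,U)$ has the same law as $(X,Y,U)$, and
\[
\EE\|\tilde Y-Y'\|^2\le2k(1-2t^2).
\]
The Gaussian entropy bound and the definition of $\tilde Z$ give
\begin{align*}
h(\tilde Y|Y',U)&\le k\log\big(2\pi e(1-2t^2)\big),\\
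h(\tilde Y|X,Y',U)&=k\log\big(\pi e(1-t^2)\big).
\end{align*}
Also, $I(X;Y',U)=I(X;Y')\le k\log(1+\gamma)$. Hence
\begin{align*}
I(X;Y,U)&\le I(X;Y',U)+I(X;\tilde Y|Y',U)\\
&\le k\log(2+2\gamma)+k\log\frac{1-2t^2}{1-t^2}\\
&\le k\log(2+2\gamma)-kt^2.
\end{align*}
Since $t^2=e^{-a}/4$, the lemma follows.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{ADT11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{LKEC11}
S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011. Numbering follows arXiv:1002.3188.

\bibitem{LKK17}
S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode-forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{CO14}
B.~Chern and A.~\"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.

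\bibitem{SWF12}
A.~Sengupta, I-H. Wang, and C.~Fragouli, ``Optimizing quantize-map-and-forward relaying for Gaussian diamond networks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2012.

\bibitem{KOE15}
R.~Kolte, A.~\"Ozg\"ur, and A.~El Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015. arXiv:1407.3841.

\bibitem{CO15}
T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{WO18}
X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{W26}
R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{KGG05}
G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, 2005.

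\bibitem{MGM12}
I.~Mari\'c, A.~Goldsmith, and M.~M\'edard, ``Multihop analog network coding via amplify-and-forward: The high SNR regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\bibitem{PE14}
F.~Parvaresh and R.~Etkin, ``Efficient capacity computation and power optimization for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~3, 2014.

\bibitem{T78}
D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, 1978.

\bibitem{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, no.~1, 1987.

\bibitem{BV06}
R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol.~35, no.~4, 2006.

\bibitem{NM13}
U.~Niesen and M.~A. Maddah-Ali, ``Interference alignment: From degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013.

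\bibitem{WBO19}
X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``The capacity of the relay channel: Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{BWO23}
Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~4, 2023.

\bibitem{T96}
M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, no.~3, 1996.

\end{thebibliography}

\end{document}
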